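# Limits of Contraction Analysis in Decentralized Optimization: a Mean-Distance Law for Shift-Invariant Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Larsson and Michelusi analyze decentralized gradient descent and diffusion as contraction mappings, assuming that every local objective is strongly convex. We determine how fast a decentralized algorithm can contract when the local objectives are only convex and $L$-smooth, and their average is $\mu$-strongly convex. We consider all deterministic, Borel measurable algorithms that use only gradients and have no preferred origin (are shift-invariant), with guarantees that are uniform over the objectives. Let $\kappa=L/\mu$. Consider a fixed, connected, undirected network with diameter $D$, and with mean distance $\bar d$ from its most central agent. If $\kappa\bar d\ge 2D$, the best contraction factor per communication round is $1-\Theta(1/(\kappa\bar d))$, in every dimension. The lower bound allows unlimited memory and message sizes, and any prescribed finite number of local gradient evaluations. Contraction thus costs a number of rounds linear in $\kappa$, although $O(\sqrt\kappa D)$ rounds per digit suffice for convergence. Two constructions for a scalar parameter show that the linear dependence disappears if every local objective is strongly convex, or if shift invariance is dropped.

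## I. Introduction

In decentralized learning and estimation, $N$ networked agents seek the minimizer $\mathbf x_*$ of $F=\frac1N\sum_{n=1}^N f_n$, where only agent $n$ has access to $f_n$. Larsson and Michelusi [1] study decentralized gradient descent (DGD) and diffusion by first proving that the iteration is a contraction, and then locating its fixed point. Contraction means that *any two* runs approach each other geometrically. Their results on noise, local updates, and varying step sizes all build on this property. They assume that each $f_n$ is strongly convex, and suggest applying the framework to other algorithms.

This paper asks how far such extensions can go. We allow essentially any gradient algorithm without a preferred origin, and we require strong convexity only of $F$. This is the natural assumption when no single agent has enough data to determine the parameter.

A contraction with the exact optimum as its limit still exists in this setting. For large enough $\kappa=L/\mu$, the best one needs $\Theta(\kappa\bar d)$ communication rounds per digit, where $\bar d$ is the mean distance from the most central agent. Neither momentum nor local computation improves this order. The network enters through its mean distance, rather than its diameter or spectral gap.

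Our main tool is a result that we call the zigzag theorem (ZT). It moves the starting point back and forth, while varying the curvatures of the objectives, until every observed gradient has returned to its original value and the starting point has not.

### A. Literature on Contraction and Lower Bounds

A Lyapunov-function analysis of DGD is given in [2]. The contraction analysis in [1] includes examples showing that its factors are tight for DGD and diffusion, but these examples say nothing about other algorithms. Subsequent analyses of DGD variants include [3], [4].

The standard communication lower bounds concern the distance to the optimum. On fixed networks they scale with the square root of a condition number [5]; see [6] for nonuniformly convex objectives on time-varying networks. A bound of that kind cannot give our result, since Nesterov's method applied to $F$ needs only $O(\sqrt\kappa D)$ rounds per digit on a network of diameter $D$.

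The closest work is centralized. Lessard and Seiler [7] show that sector bounds cannot certify a rate better than that of gradient descent (GD) for any linear time-invariant algorithm. Attia and Koren [8] show that two nearby runs of Nesterov's method can separate exponentially fast on a convex objective. We borrow their idea of choosing a separate curvature between each pair of corresponding query points. In the other direction, Zhang et al. [9] combine nearly accelerated convergence with stability against an initial perturbation of *prescribed* size. Contraction concerns perturbations of all sizes.

The algorithm that matches our lower bound is the delay-tolerant averaging iteration of Mishchenko et al. [10], run along a shortest-path tree. We prove that it contracts when only $F$ is strongly convex. Upper bounds in terms of average delays are known for asynchronous stochastic gradient methods [11].

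### B. Specific Technical Contributions

Our main result is the mean distance theorem (MDT). For convex local objectives with a strongly convex average, it determines the best contraction rate of shift-invariant algorithms, up to an absolute constant, on every connected network with $\kappa\bar d\ge2D$. We also give:

1. The ZT, which yields lower bounds without assuming that the algorithm is linear, or even continuous.
2. A proof that, under the assumptions of [1], the factor $(\kappa-1)/(\kappa+1)$ per gradient round attained by diffusion is optimal among shift-invariant algorithms.
3. Two examples for a scalar parameter. With strongly convex local objectives, a contraction can halve distances in $O(\sqrt\kappa D)$ rounds. Without shift invariance, $O(D\log(2\kappa))$ rounds suffice.

The lower bounds have three limitations. The algorithm must be deterministic, Borel measurable, and shift-invariant. It must access the objectives through a prescribed finite number of gradient evaluations per round, without function values. Its guarantee must be uniform over the class of objectives, as the contraction bounds in [1] are.

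### C. Roadmap

Section II defines the model and proves the ZT. Section III applies it to gradient rounds. Section IV proves the MDT. Section V contains the examples, and Section VI concludes.

### D. Notation and Conventions

Bold symbols are vectors or matrices, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. Throughout, $0<\mu<L$ and $\kappa=L/\mu$. The prefix $\Delta$ denotes the difference between two runs on the same objectives. Measure means Lebesgue measure. Convergence *locally in measure* means convergence in measure on every bounded set.

## II. Mathematical Tools

### A. Two Classes of Objectives

Let $f_1,\dots,f_N:\mathbb R^m\to\mathbb R$ be convex and $L$-smooth. They belong to $\mathcal F_{\rm loc}$ if every $f_n$ is $\mu$-strongly convex, and to $\mathcal F_{\rm avg}$ if $F$ is $\mu$-strongly convex.

For $m=1$ and a convex set $K\subset\mathbb R^N$, let $\mathcal F(K)$ be the class for which all difference quotients of $x\mapsto[f_1'(x),\dots,f_N'(x)]^{\rm T}$ lie in $K$. The two classes above correspond to
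$$
K_{\rm loc}=[\mu,L]^N,\qquad K_{\rm avg}=\{\mathbf a\in[0,L]^N:\ \mathbf 1^{\rm T}\mathbf a\ge N\mu\}.
$$
Both sets have nonempty interior.

Call a finite set of pairs $(y,\mathbf v)\in\mathbb R\times\mathbb R^N$ *consistent* if any two of them satisfy
$$
\mathbf v-\mathbf v'\in(y-y')K. \tag{1}
$$
For a consistent set, there are objectives in $\mathcal F(K)$ with $f_n'(y)=v_n$ for every pair and every $n$. To construct them, interpolate linearly, extend with a slope in $K$, and integrate. Every difference quotient of the interpolant is a convex combination of its slopes.

### B. Shift-Invariant Algorithms and Their Sensitivity

All agents are given a starting point $\mathbf s$. The algorithm makes queries $i=1,\dots,M$. Query $i$ is made by a prescribed agent $n_i$ at a prescribed integer time $t_i$, with $t_1\le\dots\le t_M$. A transitive relation $i'\prec i$, which implies $i'<i$, specifies the answers available when query $i$ is chosen. Sections III and IV use different relations.

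The algorithm is *shift-invariant* if its query points, answers, and output have the form
$$
\mathbf y_i=\mathbf s+\psi_i(\mathbf g_{i'}:i'\prec i),\qquad
\mathbf g_i=\nabla f_{n_i}(\mathbf y_i),\qquad
\mathbf z=\mathbf s+\psi(\mathbf g_1,\dots,\mathbf g_M), \tag{2}
$$
for some Borel functions $\psi_i$ and $\psi$. These functions may depend on $\mu$, $L$, and the network.

DGD, diffusion, and gradient tracking have this form, with any step sizes, momentum, or local updates. So do their versions with step sizes computed from observed gradients. Since answers may be ignored, an adaptive but bounded number of queries is also covered.

The *sensitivity* of the algorithm over a class is
$$
S=\sup\frac{\|\mathbf z(\mathbf s)-\mathbf z(\mathbf s')\|}{\|\mathbf s-\mathbf s'\|},
$$
where the supremum is over the objectives in the class and over $\mathbf s\ne\mathbf s'$.

Suppose a method iterates a mapping on a finite-dimensional state, using $R$ rounds per iteration. Let the initial state be a fixed affine function of $\mathbf s$, and let the output be a fixed linear function of the state. If the mapping is a contraction with factor $c^R$, in any norm that does not depend on the objectives, then the sensitivity after $t$ rounds satisfies
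$$
S_t\le Cc^t \tag{3}
$$
for a constant $C$ and all multiples $t$ of $R$. More generally, we say that a method *contracts with factor $c$ per round* if (3) holds for infinitely many $t$.

It suffices to prove lower bounds on $S$ for $m=1$. Given scalar objectives $h_n$, take $f_n(\mathbf x)=h_n(x_1)+\frac L2\sum_{k\ge2}x_k^2$, and place $\mathbf s$ on the first axis. By induction on $i$ and transitivity of $\prec$, the other coordinates of $\mathbf y_i$ and $\mathbf g_i$ are Borel functions of the first coordinates of the available answers. The first coordinates therefore follow a scalar algorithm of the form (2). For the rest of this section, $m=1$.

### C. Tables and Patterns

We can run an algorithm on a table of numbers instead of on objectives. A *table* is a matrix $\mathbf V=[\mathbf v_1,\dots,\mathbf v_M]\in\mathbb R^{N\times M}$. For $i=1,\dots,M$, set
$$
Y_i=\psi_i(g_{i'}:i'\prec i),\qquad
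\pi(i)=\min\{i'\le i:Y_{i'}=Y_i\},\qquad
g_i=V_{n_i,\pi(i)}, \tag{4}
$$
and let $Z=\psi(g_1,\dots,g_M)$. These are Borel functions of $\mathbf V$. Moreover, $Y_i$ and $\pi(i)$ depend only on the first $i-1$ columns.

The map $\pi$ is the *pattern* of the table; it records which queries are made at the same point. An index with $\pi(i)=i$ is a *root*. Suppose that the derivatives of some objectives interpolate the pairs $(s+Y_i,\mathbf v_i)$ for all roots $i$. Then, by induction on $i$, the algorithm started at $s$ receives the answers in (4) and outputs $s+Z(\mathbf V)$.

Fix a convex set $K$ with nonempty interior, a number $\theta\in(0,1)$, and an integer $T\ge1$. A *timing* for a pattern $\pi$ consists of integers
$$
0\le b_i\le e_{ni}\le T,
$$
for all roots $i$ and agents $n$, with the following two properties.

* **(T1)** For every root $i$, the box $\prod_{n}[L(1-\theta^{e_{ni}-b_i}),\,L]$ lies in $K$.
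* **(T2)** Let $i$ be a root and $j$ an agent. If two tables with pattern $\pi$ differ only in entries $V_{ji'}$, where $i'$ is a root with $e_{ji'}>b_i$, then they have the same $Y_i$.

Informally, the location of point $i$ is settled by stage $b_i$, and agent $n$ does not evaluate it before stage $e_{ni}$.

### D. The Zigzag Theorem

**Zigzag Theorem (ZT):** Let $K\subset\mathbb R^N$ be convex with nonempty interior, let $\theta\in(0,1)$ be rational, and let $T\ge1$. Consider a scalar shift-invariant algorithm for which the pattern of every table has a timing. Its sensitivity over $\mathcal F(K)$ satisfies
$$
S\ge\left(\frac{\theta}{2-\theta}\right)^T. \tag{5}
$$
∎

The idea is visible for a single query at $s$. Let $p\mu=qL$ for integers $p$ and $q$. Move $s$ forward $p$ times by $\delta$ with curvature $\mu$, and then backward $q$ times with curvature $L$. The gradient returns to its initial value, so by (2) the output has moved by $(p-q)\delta$. One of the $p+q$ steps must have moved it by at least $\delta(p-q)/(p+q)$. The proof nests $T$ such zigzags.

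#### 1) Proof of the ZT

Write $\theta=1-q/p$, with integers $p>q\ge1$, and put $B=p+q$. Then $\theta/(2-\theta)=(p-q)/B$.

*Step 1: choosing a pattern.* Call a table *strict* if $(\mathbf v_i-\mathbf v_{i'})/(Y_i-Y_{i'})$ lies in the interior of $K$ for all distinct roots $i,i'$.

Suppose that the first $i-1$ columns meet this requirement. Then the columns $\mathbf v_i$ that preserve it form a nonempty open set. Indeed, if $i=1$ or $i$ is not a root, there is no constraint. Otherwise, interpolate the earlier roots using slopes in the interior of $K$, and evaluate the interpolant at $Y_i$.

By Fubini's theorem, the strict tables have positive measure. There are finitely many patterns, so we can fix a pattern $\pi$ whose strict tables have positive measure. Fix a timing for it. From now on, "root" refers to this $\pi$.

*Step 2: the starting points and curvatures.* For $\ell=0,\dots,B^T-1$, write $\ell=\sum_{k=1}^T\ell_kB^{k-1}$ in base $B$. Let $\sigma_k(\ell)=1$ if $\ell_k<p$, and $\sigma_k(\ell)=-1$ otherwise. For $\delta>0$, define
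$$
s^0=0,\qquad s^{\ell+1}-s^\ell=\delta\prod_{k=1}^T\sigma_k(\ell).
$$
Summing over the digits gives
$$
s^{B^T}=\delta(p-q)^T. \tag{6}
$$

For a root $i$, define the vector $\mathbf a_i(\ell)$ by
$$
a_{ni}(\ell)=\begin{cases}
L(1-\theta^{e_{ni}-b_i}),&\text{if }\sigma_k(\ell)=1\text{ for all }k\text{ with }b_i<k\le e_{ni},\\
L,&\text{otherwise.}
\end{cases}
$$
By (T1), $\mathbf a_i(\ell)\in K$. If $e_{ni}=b_i$, then $a_{ni}(\ell)=0$ for all $\ell$.

A *$k$-block* is a run of $B^k$ consecutive values of $\ell$ that starts at a multiple of $B^k$. The curvature $a_{ni}$ is constant on every $b_i$-block. On every $e_{ni}$-block, with $r=e_{ni}-b_i$,
$$
\sum_\ell a_{ni}(\ell)(s^{\ell+1}-s^\ell)
\overset{(a)}{=}\pm\delta L(p-q)^{b_i}\left[(p-q)^r-\theta^rp^r\right]
\overset{(b)}{=}0, \tag{7}
$$
where (a) follows by summing over the first $e_{ni}$ digits, and (b) uses $\theta p=p-q$.

*Step 3: a closed loop of tables.* For an arbitrary table $\mathbf V$, define tables $\mathbf V^{\ell,k}$, for $0\le\ell\le B^T$ and $0\le k\le T$, by recursion on $k$. Start with $\mathbf V^{\ell,0}=\mathbf V$. To obtain $\mathbf V^{\ell,k}$ from $\mathbf V^{\ell,k-1}$, replace each entry $(n,i)$ for which $i$ is a root and $b_i<e_{ni}=k$ by
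$$
V_{ni}+\sum_{\ell'<\ell}a_{ni}(\ell')\,(y_i^{\ell'+1}-y_i^{\ell'}),
\qquad\text{where}\quad y_i^\ell=s^\ell+Y_i(\mathbf V^{\ell,b_i}). \tag{8}
$$
This is well defined because $b_i<k$.

We claim that $\mathbf V^{\ell,k}=\mathbf V$ whenever $B^k$ divides $\ell$. By induction on $k$, only the entries replaced at level $k$ need checking. At both ends of a $b_i$-block, the induction hypothesis gives $\mathbf V^{\ell',b_i}=\mathbf V$. Thus $y_i$ and $s$ have the same total change across that block. Since $a_{ni}$ is constant on the block, we may replace $y_i$ by $s$ in the sum in (8). The sum then vanishes by (7), which proves the claim.

Put $\mathbf V^\ell=\mathbf V^{\ell,T}$. We have shown that
$$
\mathbf V^0=\mathbf V^{B^T}=\mathbf V. \tag{9}
$$
Also, by construction, every root $i$ satisfies
$$
\mathbf v_i^{\ell+1}-\mathbf v_i^\ell=\mathbf a_i(\ell)\,(y_i^{\ell+1}-y_i^\ell). \tag{10}
$$

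*Step 4: choosing $\mathbf V$ and $\delta$.* A *mixture* is a table that takes a specified set of entries from one $\mathbf V^\ell$, and the remaining entries from $\mathbf V$. Each $\mathbf V^{\ell,k}$ is a mixture. The number of mixtures is finite and independent of $\delta$.

Regard each mixture as a function of $\mathbf V$. By (8) and induction on $i$, it shifts column $i$ by a Borel function of the preceding columns of $\mathbf V$. By Fubini's theorem it preserves measure, and so does its restriction to any number of leading columns.

All these shifts tend to zero locally in measure as $\delta\to0$. For the first column this is clear, since $Y_1$ is constant. If it holds for the first $i-1$ columns, the result in the Appendix shows that $y_i^\ell\to Y_i(\mathbf V)$ locally in measure whenever $i$ is a root. Equation (8) then gives the assertion for column $i$. Columns that are not roots are never shifted.

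Apply the Appendix once more, to an integer label of the pattern. Then pass to a sequence $\delta\to0$ along which these finitely many convergences hold almost everywhere on a bounded, positive-measure set of strict tables with pattern $\pi$. Choose $\mathbf V$ in that set at which they all hold. For a small enough $\delta$ in the sequence:

* every mixture has pattern $\pi$;
* any two pairs $(y_i^\ell,\mathbf v_i^\ell)$ and $(y_{i'}^{\ell'},\mathbf v_{i'}^{\ell'})$ with distinct roots $i,i'$ satisfy (1), because $\mathbf V$ is strict.

*Step 5: realizing the steps by objectives.* Pass from $\mathbf V^{\ell,b_i}$ to $\mathbf V^\ell$ one row at a time. Every intermediate table is a mixture, and only entries with $e_{ji'}>b_i$ change. By (T2), $Y_i$ stays the same. Hence
$$
y_i^\ell=s^\ell+Y_i(\mathbf V^\ell).
$$

For each $\ell$, collect the pairs $(y_i^\ell,\mathbf v_i^\ell)$ and $(y_i^{\ell+1},\mathbf v_i^{\ell+1})$ over all roots. This set is consistent: Step 4 covers distinct roots, and (10) covers equal roots. There is therefore one tuple of objectives in $\mathcal F(K)$ on which the starting points $s^\ell$ and $s^{\ell+1}$ give the outputs $z^\ell$ and $z^{\ell+1}$, where $z^\ell=s^\ell+Z(\mathbf V^\ell)$. Consequently,
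$$
\delta(p-q)^T\overset{(a)}{=}z^{B^T}-z^0\le\sum_\ell|z^{\ell+1}-z^\ell|\le B^TS\delta,
$$
where (a) follows from (6) and (9). This proves (5). ∎

#### 2) Remarks

* The hard objectives depend on the algorithm and on its horizon.
* The two starting points may be extremely close. This is why the ZT is compatible with accelerated convergence to the optimum, and with [9].

## III. Gradient Rounds

We first apply the ZT under the assumptions of [1], treating communication as free. An algorithm uses $T$ *gradient rounds* if $t_i\in\{1,\dots,T\}$, and $i'\prec i$ exactly when $t_{i'}<t_i$. A round may contain any finite number of queries.

**Gradient Round Theorem (GRT):** In any dimension, a shift-invariant algorithm with $T$ gradient rounds has sensitivity
$$
S\ge\left(\frac{\kappa-1}{\kappa+1}\right)^T
$$
over $\mathcal F_{\rm loc}$. ∎

#### Proof of the GRT

Take a rational $\theta\in(0,1-1/\kappa]$, and set $b_i=t_i-1$ and $e_{ni}=t_i$. Property (T1) holds because $L(1-\theta)\ge\mu$. An entry with $e_{ji'}>b_i$ is used only to answer queries in round $t_i$ or later. It cannot affect $Y_i$, so (T2) holds. Apply the ZT and let $\theta\to1-1/\kappa$. ∎

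#### Tightness of the Bound

With step size $2/(L+\mu)$, diffusion contracts by $(\kappa-1)/(\kappa+1)$ per local gradient update [1, Sec. IV]. Extending the analysis of [1] to gradient tracking or momentum methods therefore cannot improve this factor.

## IV. Communication Rounds

### A. Communication Network Topology

The network is a fixed, connected, undirected graph on $N\ge2$ agents, with graph distance $d(j,n)$. Define
$$
D=\max_{j,n}d(j,n),\qquad \bar d=\min_j\frac1N\sum_{n=1}^Nd(j,n).
$$
An algorithm uses $t$ *communication rounds* if $t_i\in\{0,\dots,t\}$, and
$$
i'\prec i\quad\Longleftrightarrow\quad i'<i\ \text{ and }\ t_{i'}+d(n_{i'},n_i)\le t_i. \tag{11}
$$
Thus information travels one edge per round. Between rounds, an agent may make any prescribed number of successive queries. The output may use all answers, which only strengthens the lower bound.

Let $c_*$ be the infimum of the contraction factors per communication round, in the sense of (3), of shift-invariant methods over $\mathcal F_{\rm avg}$.

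### B. The Mean Distance Theorem

**Mean Distance Theorem (MDT):** Consider the class $\mathcal F_{\rm avg}$, in any dimension.

(i) Suppose that $\theta\in(0,1)$ satisfies
$$
\frac1N\sum_{n=1}^N\theta^{d(j,n)}\le1-\frac1\kappa\qquad\text{for every agent }j. \tag{12}
$$
Then every shift-invariant algorithm with $t$ communication rounds has
$$
S\ge\left(\frac\theta{2-\theta}\right)^{t+2D}.
$$

(ii) There is a shift-invariant iteration that uses one communication round and one gradient per agent, and is a contraction with factor
$$
c=1-\frac1{6\kappa\bar d+4D} \tag{13}
$$
in a weighted Euclidean norm that does not depend on the objectives. Its output at the fixed point is $\mathbf x_*$.

(iii) If $\kappa\bar d\ge2D$, then
$$
\frac1{8\kappa\bar d}\le1-c_*\le\frac4{\kappa\bar d}. \tag{14}
$$
∎

The lower bound rests on the following observation. Curvature is guaranteed only on average over agents that evaluate *the same point*. If that point depends on a gradient computed by agent $j$, then agent $n$ cannot evaluate it until $d(j,n)$ rounds later.

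#### 1) Proof of Part (i)

Condition (12) is preserved when $\theta$ decreases, so by taking a limit we may assume that $\theta$ is rational. We construct a timing with $T=t+2D$ for the pattern $\pi$ of an arbitrary table.

Say that agent $n$ *visits* root $i$ if some query $i'$ has $n_{i'}=n$ and $\pi(i')=i$. Define
$$
e_{ni}=\begin{cases}
D+\text{the time of the first visit},&\text{if }n\text{ visits }i,\\
t+2D,&\text{otherwise,}
\end{cases}
$$
and
$$
b_i=\max_j\min_n\,[e_{ni}-d(j,n)]. \tag{15}
$$
Since $e_{ni}\ge D$, we have $b_i\ge0$. If $j$ attains the maximum in (15), then
$$
e_{ni}-b_i\ge d(j,n)\qquad\text{for all }n. \tag{16}
$$
In particular, $b_i\le e_{ni}\le T$.

*Verification of (T1).* The box lies in $[0,L]^N$. The average coordinate of any of its points is at least
$$
\frac LN\sum_n(1-\theta^{e_{ni}-b_i})
\overset{(a)}{\ge}\frac LN\sum_n(1-\theta^{d(j,n)})
\overset{(b)}{\ge}\mu,
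$$
where (a) uses (16) and (b) uses (12).

*Verification of (T2).* Now let $j$ be any agent, and take two tables as in (T2). They have the same pattern. By (4), their answers can differ only at queries $i'$ with
$$
n_{i'}=j,\qquad t_{i'}+D>b_i. \tag{17}
$$

The quantity $e_{ni}-d(j,n)$ is at most $t+D$ if $n$ visits $i$, and at least $t+D$ otherwise. Its minimum over $n$ is therefore attained by a visitor $n$. Let $i''$ be the first visit of this agent. By (15),
$$
t_{i''}+D-d(j,n)\le b_i.
$$
Every query $i'$ in (17) thus has $t_{i'}+d(j,n)>t_{i''}$. By (11), no altered answer is available to query $i''$. Hence $Y_{i''}$ is the same for the two tables. Since $\pi(i'')=i$, so is $Y_i$.

Part (i) now follows from the ZT. ∎

#### 2) Proof of Part (ii)

Let $j$ be an agent that attains $\bar d$. Put $\tau_j=1$, and $\tau_n=2d(j,n)$ for $n\ne j$. Since $\bar d\ge1/N$,
$$
\tau_n\le2D,\qquad \frac1N\sum_n\tau_n=2\bar d+\frac1N\le3\bar d. \tag{18}
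$$

Following [10], agent $j$ averages delayed gradient steps. At time $t$ it forms
$$
\mathbf x_t=\frac1N\sum_n\mathbf u_n(\mathbf x_{t-\tau_n}),\qquad
\mathbf u_n(\mathbf x)=\mathbf x-\frac1L\nabla f_n(\mathbf x),
$$
where terms with $t<\tau_n$ are replaced by $\mathbf s$. The iterates travel down a shortest-path tree, and sums of gradient steps travel up. Agent $n$ queries $\mathbf x_t$ at time $t+d(j,n)$, so (2) and (11) are respected. Each tree edge carries one vector per round in each direction.

The state $\mathbf w$ consists of the pending steps $\mathbf w_{n,k}$, for $1\le k\le\tau_n$, all initially equal to $\mathbf s$. One iteration is
$$
\mathbf x=\frac1N\sum_n\mathbf w_{n,\tau_n},\qquad
\mathbf w^+_{n,1}=\mathbf u_n(\mathbf x),\qquad
\mathbf w^+_{n,k+1}=\mathbf w_{n,k}\quad(k<\tau_n).
$$
The state $\mathbf w_{n,k}=\mathbf u_n(\mathbf x_*)$ is a fixed point, with output $\mathbf x=\mathbf x_*$.

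With $c$ as in (13), define
$$
\|\mathbf w\|_c^2=\frac1N\sum_n\sum_{k=1}^{\tau_n}c^{2(k-\tau_n)}\|\mathbf w_{n,k}\|^2.
$$
For two states, shifting the index $k$ gives
$$
c^{-2}\|\Delta\mathbf w^+\|_c^2-\|\Delta\mathbf w\|_c^2
=\frac1N\sum_nc^{-2\tau_n}\|\Delta\mathbf u_n\|^2-\frac1N\sum_n\|\Delta\mathbf w_{n,\tau_n}\|^2. \tag{19}
$$
The last average is at least $\|\Delta\mathbf x\|^2$, by Jensen's inequality.

A convex, $L$-smooth function satisfies $\|\Delta\nabla f_n\|^2\le L\,\Delta\mathbf x^{\rm T}\Delta\nabla f_n$ [12, Th. 2.1.5]. Therefore
$$
\|\Delta\mathbf u_n\|^2\le\|\Delta\mathbf x\|^2-\frac1L\Delta\mathbf x^{\rm T}\Delta\nabla f_n.
$$
The inner products here are nonnegative, and their average is at least $\mu\|\Delta\mathbf x\|^2$. Since $c^{-2\tau_n}\ge1$, the right side of (19) is at most
$$
\left[\frac1N\sum_n(c^{-2\tau_n}-1)-\frac1\kappa\right]\|\Delta\mathbf x\|^2.
$$

Finally, with $\varepsilon=1-c$, we have $4D\varepsilon<1$ and
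$$
\frac1N\sum_n(c^{-2\tau_n}-1)
\overset{(a)}{\le}\frac1N\sum_n\frac{2\tau_n\varepsilon}{1-2\tau_n\varepsilon}
\overset{(b)}{\le}\frac{6\bar d\varepsilon}{1-4D\varepsilon}=\frac1\kappa,
$$
where (a) is Bernoulli's inequality and (b) uses (18). Hence $\|\Delta\mathbf w^+\|_c\le c\|\Delta\mathbf w\|_c$. ∎

#### 3) Proof of Part (iii)

The left inequality in (14) follows from (13), since $4D\le2\kappa\bar d$.

For the right inequality, put $\xi=1/(\kappa\bar d-D)$ and $\theta=1/(1+\xi)$. Bernoulli's inequality gives, for every $j$,
$$
\frac1N\sum_n(1-\theta^{d(j,n)})\ge\frac1N\sum_n\frac{\xi d(j,n)}{1+\xi d(j,n)}\ge\frac{\xi\bar d}{1+\xi D}=\frac1\kappa.
$$
Thus (12) holds. Combining part (i) with (3), and letting $t\to\infty$, yields
$$
c_*\ge\frac1{1+2\xi}=1-\frac2{\kappa\bar d-D+2}\ge1-\frac4{\kappa\bar d}.
$$
∎

### C. Summary and Comments

The condition $\kappa\bar d\ge2D$ holds on every connected network if $\kappa\ge2N$, since $\bar d\ge(N-1)/N\ge D/N$. On a vertex-transitive network, $\kappa\ge4$ suffices: averaging the triangle inequality over the intermediate agent gives $D\le2\bar d$.

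Table 1 lists some examples. In the last one, the diameter is large but does not affect the order of the optimal rate.

**Table 1.** Optimal number of rounds per digit of contraction, when $\kappa\bar d\ge2D$.

| Topology | $\bar d$ | $D$ | Rounds |
|---|---|---|---|
| Complete graph or star | $1-1/N$ | at most $2$ | $\Theta(\kappa)$ |
| Hypercube | $\frac12\log_2N$ | $\log_2N$ | $\Theta(\kappa\log N)$ |
| Line or ring | $\lfloor N^2/4\rfloor/N$ | $\Theta(N)$ | $\Theta(\kappa N)$ |
| Clique with a tail of $\lfloor\sqrt N\rfloor$ agents | $\Theta(1)$ | $\Theta(\sqrt N)$ | $\Theta(\kappa)$ |

#### The Special Case of a Complete Graph

Let $\kappa'=\kappa(N-1)/N$, and suppose $\kappa'>1$. Then (12) holds with $\theta=1-1/\kappa'$. GD on $F$ needs one round per iteration, so
$$
\frac{\kappa'-1}{\kappa'+1}\le c_*\le\frac{\kappa-1}{\kappa+1}.
$$
The rate in part (i) is therefore exact in the limit $N\to\infty$. In this limit, no amount of local computation improves on one gradient step per round.

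## V. Additional Discussion and Examples

In this section the parameter is scalar. As in [1], write $\nabla f(\mathbf x)=[f_1'(x_1),\dots,f_N'(x_N)]^{\rm T}$.

### A. Breakdown of the DGD Contraction

The iteration in part (ii) cannot be replaced by DGD. Consider $\phi(\mathbf x)=\mathbf W\mathbf x-\eta\nabla f(\mathbf x)$, with $\mathbf W\mathbf 1=\mathbf 1$ and any $\eta>0$.

Choose $\hat{\mathbf x}$ with distinct entries, and put $\mathbf g=(\mathbf W-\mathbf I)\hat{\mathbf x}/\eta$. Let $f_n'$ equal $g_n$ on a short interval around $\hat x_n$, and continue it with slope $L$ on both sides. If the intervals are disjoint, $F$ is $L(1-1/N)$-strongly convex. These objectives thus belong to $\mathcal F_{\rm avg}$ whenever $\kappa\ge2$.

However, $\hat{\mathbf x}+s\mathbf 1$ is a fixed point for all small $s$. Hence $\phi$ is not a contraction in any metric.

### B. Strongly Convex Local Objectives

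Over $\mathcal F_{\rm loc}$, a shift-invariant contraction can use far fewer communication rounds. We take the Peaceman–Rachford iteration [13], [14], and replace its proximal step by $J$ gradient steps.

Let $\boldsymbol\Pi=\mathbf 1\mathbf 1^{\rm T}/N$, $\gamma=1/\sqrt{\mu L}$, $\omega=1/(1+\sqrt\kappa)$, and $J=\lceil\sqrt\kappa\ln(2/\omega)\rceil$. Define
$$
\begin{aligned}
\mathbf y_0&=\boldsymbol\Pi\mathbf x,\\
\mathbf y_{k+1}&=\mathbf y_k-\omega\,(\mathbf y_k+\gamma\nabla f(\mathbf y_k)-\mathbf x),\qquad 0\le k<J,\\
\phi(\mathbf x)&=(2\boldsymbol\Pi-\mathbf I)(2\mathbf y_J-\mathbf x).
\end{aligned}
$$
Start from $s\mathbf 1$, and output the average of the state. The two applications of $\boldsymbol\Pi$ take $2D$ rounds by flooding. Direct substitution shows that $x_*\mathbf 1+\gamma\nabla f(x_*\mathbf 1)$ is a fixed point, with average $x_*$.

For two runs, each coordinate obeys
$$
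\Delta y_{k+1,n}=[1-\omega(1+\gamma a_{k,n})]\,\Delta y_{k,n}+\omega\,\Delta x_n,
$$
with $a_{k,n}\in[\mu,L]$. The bracket lies in $[0,1-1/\sqrt\kappa]$. Unrolling the recursion gives $\Delta y_{J,n}=\alpha_n\Delta x_n+\beta_n(\boldsymbol\Pi\Delta\mathbf x)_n$, where
$$
\omega\le\alpha_n\le\omega\sqrt\kappa=1-\omega,\qquad 0\le\beta_n\le e^{-J/\sqrt\kappa}\le\omega/2.
$$
Since $2\boldsymbol\Pi-\mathbf I$ is orthogonal,
$$
\|\Delta\phi\|\le\left(\max_n|2\alpha_n-1|+2\max_n\beta_n\right)\|\Delta\mathbf x\|\le(1-\omega)\|\Delta\mathbf x\|.
$$

Distances are therefore halved in $O(\sqrt\kappa D)$ rounds. On a ring with $\kappa\ge4$, for example, weakening the assumption of [1] from $\mathcal F_{\rm loc}$ to $\mathcal F_{\rm avg}$ raises the cost per digit from $O(\sqrt\kappa N)$ to $\Theta(\kappa N)$.

### C. Dropping Shift Invariance

An algorithm with a preferred origin can place its queries on a fixed grid, where they do not move with the starting point. We exploit this over $\mathcal F_{\rm avg}$, using a Whitney-type dyadic partition of unity.

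All agents hold the same $x$, so a batch of evaluations of $F'$ takes $D$ rounds. Let $r(x)=|F'(x)|/\mu$. This function is $\kappa$-Lipschitz and satisfies $r(x)\ge|x-x_*|$.

For integers $j$ and $k$, perform $J$ bisection steps on the sign of $F'$, starting from $[2^j(k-3),2^j(k+3)]$. Let $z_{jk}$ be the midpoint of the final interval. With $h(u)=\max(0,1-|u|)$, define
$$
w_{jk}(x)=h(\log_2r(x)-j)\,h(2^{-j}x-k),\qquad \phi(x)=\sum_{j,k}w_{jk}(x)z_{jk}
$$
if $r(x)>0$, and set $\phi(x)=x$ otherwise. The weights sum to one, and at most four are positive. Evaluating $\phi$ thus takes $(J+1)D$ rounds.

If $w_{jk}(x)>0$, then $2^{j-1}<r(x)<2^{j+1}$ and $|x-2^jk|<2^j$. The initial interval then contains $x_*$, so $|z_{jk}-x_*|\le3\cdot2^{j-J}$. At almost every such $x$,
$$
|w_{jk}'(x)|\le\frac{\kappa}{r(x)\ln2}+2^{-j}\le4\kappa2^{-j}.
$$
Where a weight vanishes, its derivative vanishes almost everywhere. Hence, almost everywhere,
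$$
|\phi'(x)|=\Big|\sum_{j,k}w_{jk}'(x)(z_{jk}-x_*)\Big|\le48\kappa2^{-J}.
$$

The map $\phi$ is locally Lipschitz away from $x_*$. It is continuous at $x_*$, because $|\phi(x)-x_*|\le6\cdot2^{-J}r(x)$. It is therefore $48\kappa2^{-J}$-Lipschitz, with fixed point $x_*$. With $J=\lceil\log_2(96\kappa)\rceil$, it halves distances in $O(D\log(2\kappa))$ rounds. Shift invariance thus cannot be omitted from the MDT or the GRT.

## VI. Concluding Remarks

Contraction analysis extends to convex, smooth local objectives whose average is strongly convex. For deterministic, shift-invariant gradient algorithms, on networks with $\kappa\bar d\ge2D$, the best guarantee that is uniform over the objectives is $1-\Theta(1/(\kappa\bar d))$ per communication round. A simple delayed averaging iteration attains it.

We have not determined the leading constant on a general network, or the optimal rate when $\kappa\bar d<2D$. Our lower bounds do not cover function-value oracles or randomized algorithms that contract only in expectation. We also leave open whether the construction in Section V-C has a vector version whose cost is independent of the dimension.

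## Appendix: An Auxiliary Result on Convergence in Measure

Let $\Theta_\delta:\mathbb R^k\to\mathbb R^k$ be measure-preserving Borel maps that tend to the identity locally in measure as $\delta\to0$. Then $h\circ\Theta_\delta\to h$ locally in measure for every Borel function $h:\mathbb R^k\to\mathbb R$.

#### Proof

Fix a ball $U$ and $\epsilon>0$. Let $U'$ be the concentric closed ball whose radius is larger by one. By Lusin's theorem, there is a compact $E\subset U'$ such that $U'\setminus E$ has measure less than $\epsilon$, and the restriction of $h$ to $E$ is continuous. Choose $\zeta\in(0,1)$ such that $h$ differs by at most $\epsilon$ at points of $E$ within distance $\zeta$.

If $\mathbf v\in U$ and $|h(\Theta_\delta\mathbf v)-h(\mathbf v)|>\epsilon$, then
$$
\mathbf v\in U'\setminus E,\qquad\text{or}\qquad\Theta_\delta\mathbf v\in U'\setminus E,\qquad\text{or}\qquad\|\Theta_\delta\mathbf v-\mathbf v\|>\zeta.
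$$
The first two conditions each define a set of measure less than $\epsilon$. The third defines a subset of $U$ whose measure tends to zero. Since $\epsilon$ was arbitrary, the result follows. ∎
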